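# Pricing Non-Periodicity: Unconstrained Π-MPC Is Minimax Optimal up to a Constant under Small Unmodelled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control with a periodic disturbance observer (Π-MPC) tracks periodic references without identifying the plant. We ask how much periodicity this requires, and whether another controller could do with less. We consider a linear discrete-time model without zeros on the unit circle, started at rest, with exact measurements and inactive constraints. The unmodelled dynamics are nonlinear, time-invariant, of unrestricted order and memory, and of small incremental $\ell_2$ gain $\gamma$. For every reference and horizon, we determine the least worst-case squared tracking error over all deterministic causal controllers, up to a factor that depends only on the nominal design. It is the minimum, over inputs and periods, of the nominal tracking cost plus a penalty of weight $\gamma^2$ on non-periodicity. Π-MPC attains it up to such a factor. We also characterize the references that some controller tracks perfectly on all these plants, and show that Π-MPC can track each of them. For a nonconstant Lipschitz periodic signal whose period is an irrational number of samples, perfect tracking cannot be guaranteed, and the optimal growth exponent of the cumulative squared error is $1/3$.

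## I. Introduction

The tracking accuracy of model predictive control (MPC) depends on how well its model predicts the plant. One remedy for a poor model is to learn a better one. For periodic tasks, Pabon et al. [1] propose a cheaper remedy. Their scheme, Π-MPC, estimates the prediction error along one period and reuses it in the next. They prove that the tracking error vanishes, however complicated the plant is, provided that the MPC remains feasible, its constraints become inactive, and the loop converges to a periodic orbit.

Real tasks are rarely exactly periodic. Laps drift, and even a periodic motion yields a non-periodic sequence when the sampling clock is not synchronized with it. Reusing the last lap then looks crude compared with interpolating, adapting, or learning a model. This raises a converse question: *if a guarantee must hold irrespective of the complexity of the plant, how much can any other controller gain over Π-MPC, and on which references?*

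We show that it can gain at most a constant factor, on every reference. The reason is that a time-invariant plant is predictable to the extent that its input repeats itself. In the worst case, it is no more predictable than that.

**Statement of Contributions:** We work in the setting of Sec. II. The nominal model has no zeros on the unit circle, the plant starts at rest, there is no noise, constraints are inactive, and controllers are deterministic. The mismatch is time-invariant, has unrestricted memory, and has sufficiently small incremental gain $\gamma$.

1. We determine the minimax tracking error for each reference and horizon, up to a factor independent of the reference, the horizon, and $\gamma$ (Thm. 1). For additive mismatch, its square is given by the cost $\sum_t |z(t)-r(t)|^2+\gamma^2|u(t)-u(t-N)|^2$, minimized over nominal trajectories and over $N$. The regularizer used in [1, Sec. V-B] and [2] therefore measures an error that no controller can avoid.
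2. We give a period-switching Π-MPC whose error is at most a constant times the reference's distance from periodicity. For bounded references, no controller improves this order of growth on every plant (Thm. 2).
3. We give necessary and sufficient conditions on the reference for three notions of perfect tracking (Thm. 3).
4. We derive a cube-root law for Lipschitz periodic motions sampled at an incommensurate rate (Sec. VI).

**Related Work:** For linear plants, the internal model principle [3] permits robust tracking of finite sums of sinusoids, whether or not their frequencies are commensurate. Repetitive control [4] uses a delay as the internal model. For nonlinear plants with periodic references, convergence has been proved by passivity [5] and, for minimum-phase systems, with infinitely many oscillators [6]. Stability of offset-free MPC under mismatch is studied in [7]. Our fixed-period upper bound is a small-gain argument in this tradition. Designs for uncertain or multiple periods [8], [9] give sufficient conditions for particular controllers.

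The closest converse that we know is due to Bin, Astolfi, and Marconi [10]. They exhibit a problem for which no smooth finite-dimensional regulator is robust to $C^0$ perturbations, and they leave discontinuous and infinite-dimensional regulators aside. We allow such controllers, while also allowing the mismatch to have its own dynamics. The results are thus not nested, but our setting yields matching bounds for each individual reference. Limits valid for all causal controllers are known for first-order plants with an unknown Lipschitz nonlinearity [11] or an unknown parameter [12]. We know of no earlier result of this kind that singles out periodicity.

Our lower bounds borrow two ideas. Time-invariant perturbations that recognize the shifts of one signal appear in necessity proofs for the small-gain theorem [13], where only the ordinary gain has to be bounded. Building an instance while the algorithm runs is the resisting-oracle method [14]. The additional difficulty here is to bound the *incremental* gain, including when infinitely many recognizers are combined in one plant.

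**Outline:** Sec. II states the problem. Sec. III adapts Π-MPC to arbitrary references, and Sec. IV constructs plants that are hard for every controller. Sec. V proves the main theorems. Examples (Sec. VI) and conclusions (Sec. VII) follow.

## II. Problem Setup

**Notation:** Signals are sequences on $\mathbb Z$ that vanish for $t<0$. We write $|\cdot|$ for the Euclidean norm, $\|v\|_T^2=\sum_{t\le T}|v(t)|^2$, $(\sigma v)(t)=v(t-1)$, and $\delta_N=I-\sigma^N$. The *periodicity defect* of $v$ is

$$p_T(v)=\min_{N\ge1}\|\delta_Nv\|_T. \tag{1}$$

It charges the first lap in full and each later lap for its deviation from the previous one. It is nondecreasing in $T$ and satisfies

$$p_T(v)\le\|v\|_T,\qquad |p_T(v)-p_T(v')|\le2\|v-v'\|_T. \tag{2}$$

We consider the plant

$$\begin{aligned}x(t+1)&=Ax(t)+Bu(t)+\bar Bd(t),\qquad x(0)=0,\\ y&=Cx+d,\qquad z=Hy,\qquad d=\Delta(\xi),\end{aligned} \tag{3}$$

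with known matrices and an unknown operator $\Delta$. We treat two standard cases together:

- *Additive mismatch:* $A$ is Schur, $\bar B=0$, and $\xi=u$.
- *Coprime-factor mismatch:* $A-\bar BC$ is Schur and $\xi=(u,y)$. Here $A$ may be unstable.

The class $\mathcal M_\gamma$ consists of all operators with $\Delta(0)=0$ such that

$$\Delta(\sigma\xi)=\sigma\Delta(\xi),\qquad \|\Delta(\xi)-\Delta(\xi')\|_T\le\gamma\|\xi-\xi'\|_{T-1} \tag{4}$$

for all $\xi,\xi',T$. These are the time-invariant, strictly causal operators of incremental gain at most $\gamma$.

We say that $\Delta$ is *bounded by $b$* if $|\Delta(\xi)(t)|\le b$ for all $\xi,t$. It has *memory $m$* if $\Delta(\xi)(t)$ depends only on $\xi(t-m),\dots,\xi(t-1)$, in which case (3) is finite-dimensional. It has *fading memory* if it is a limit of finite-memory members of $\mathcal M_\gamma$, uniformly in $\xi$ and $t$.

We normalize $HH^\top=I$ and let $h$ be the first column of $H^\top$. Then $|h|=1$, and $Hh$ is the first coordinate vector. We assume that $(A,B)$ is controllable and that

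$$R(\zeta)=\begin{bmatrix}A-\zeta I&B\\HC&0\end{bmatrix}\ \text{ has full row rank for all }|\zeta|=1. \tag{5}$$

This is the condition of [1, Sec. IV-A], imposed on the whole circle because the period is now a design variable. Non-minimum-phase models are allowed.

Taking $\xi'=\sigma^N\xi$ in (4) gives

$$\|\delta_Nd\|_T\le\gamma\|\delta_N\xi\|_{T-1}. \tag{6}$$

Let $M(\zeta)=HC(\zeta I-A)^{-1}B$. Set $\mu=1+\|M\|_{H_\infty}$ in the additive case and $\mu=1$ in the coprime-factor case. For $\gamma\le1$, (3) and (6) give $\|\delta_Nz\|_T\le\mu\|\delta_N\xi\|_T$, and hence

$$p_T(z)\le\mu\,p_T(\xi). \tag{7}$$

A *controller* is any sequence of maps $(y(0),\dots,y(t))\mapsto u(t)$. It may depend on the model, on $\gamma$, and on the entire reference $r$, and it need not be continuous. With $e=z-r$, our goal is to understand

$$E_T(r)=\inf_{\text{controllers}}\ \sup_{\Delta\in\mathcal M_\gamma}\|e\|_T,$$

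as well as the behavior of $e$ on a fixed plant as $t\to\infty$. Our upper bounds assume that no constraint is active. The lower bounds also apply to controllers that enforce constraints.

## III. Π-MPC for Arbitrary References

In this section, we fix a tuning of Π-MPC, bound its gain independently of the period (Prop. 1), and give two rules for choosing the period.

### A. Observer and targets

We use the observer of [1, Sec. III] with $\bar C=I$, $L_x=-\bar B$, $L_d=-[0\ \cdots\ 0\ I]^\top$, and zero initial state:

$$\begin{aligned}\hat x(t+1)&=A\hat x(t)+Bu(t)+\bar B\big(y(t)-C\hat x(t)\big),\\ \hat d_k(t+1)&=\hat d_{k+1}(t)\quad(0\le k<N-1),\qquad \hat d_{N-1}(t+1)=y(t)-C\hat x(t).\end{aligned}$$

By induction, $\hat x=x$ and $\hat d_k(t)=d(t+k-N)$.

We treat the reference in the same way, by reusing its last lap. The targets at time $t$ are the minimum-norm solution $(\bar x_k,\bar u_k)_{0\le k<N}$ of

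$$\bar x_{k+1}=A\bar x_k+B\bar u_k+\bar B\hat d_k(t),\qquad H\big(C\bar x_k+\hat d_k(t)\big)=r(t+k-N), \tag{8}$$

where $\bar x_N=\bar x_0$. For an $N$-periodic reference and $t\ge N$, these are the targets of [1]. With an LQR terminal cost and inactive constraints, the MPC of [1, Sec. IV-B] applies

$$u(t)=\bar u_0(t)+K\big(x(t)-\bar x_0(t)\big), \tag{9}$$

where $K$ is the LQR gain and $A+BK$ is Schur. We allow the period to change, in which case the $\hat d_k$ are refilled from stored values of $d$.

**Proposition 1.** *There is a constant $\kappa\ge1$, depending only on $(A,B,\bar B,C,H,K)$, with the following property. Let $w=(d,r)$ be an arbitrary signal, let $-1=T_0<T_1<\dots<T_m$, and apply (8)–(9) with period $N_j$ for $T_{j-1}<t\le T_j$. Then*

$$\max\big\{\|e\|_{T_m},\ \|\delta_{N_m}\xi\|_{T_m}\big\}\le\kappa\sum_{j=1}^m\|\delta_{N_j}w\|_{T_j}.$$

*Proof.* See the appendix. ∎

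From now on, $\gamma_0=1/(4\kappa)$.

### B. Choice of the period

When the horizon $T\ge1$ is known, we choose the period together with a nominal plan:

$$V_T(r)^2=\min_{N\ge1}\ \min_{u^\circ}\ \|z^\circ-r\|_T^2+\gamma^2\|\delta_N\xi^\circ\|_{T-1}^2. \tag{10}$$

Here $(x^\circ,u^\circ,z^\circ,\xi^\circ)$ is a trajectory of (3) with $d=0$. It suffices to consider $N\le T$, so (10) consists of $T$ least-squares problems. In the additive case, its objective is that of [1, Sec. V-B] over the whole task, with output weight $I$ and input weight $\gamma^2I$.

> **Algorithm 1: Π-MPC (Known Horizon)**
>
> 1. Solve (10) for $N$ and $(x^\circ,u^\circ)$, and set $u^\circ(t)=0$ for $t\ge T$.
> 2. At each time $t$, solve (8) with zero reference and add the plan to these targets.
> 3. Apply the MPC input $u=u^\circ+\bar u_0+K(x-x^\circ-\bar x_0)$.

For an unbounded horizon, we change the period whenever the defect doubles. The next fact covers the case in which it stops doubling.

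**Proposition 2.** *If $\bar p=\sup_Tp_T(v)<\infty$, then $\|\delta_Nv\|_{\ell_2}\le2\bar p$ for some $N$.*

*Proof.* Let $N_T$ attain the minimum in (1). If some value $N$ occurs infinitely often, then $\|\delta_Nv\|_{\ell_2}\le\bar p$. Otherwise $N_T\to\infty$. Since $\|v\|_{\min(T,N_T-1)}\le p_T(v)$, we then have $\|v\|_{\ell_2}\le\bar p$, and any $N$ works. ∎

> **Algorithm 2: Π-MPC (Switching Period)**
>
> 1. Split time into the maximal intervals on which $k=\lceil\log_2p_t(r)\rceil$ is constant. Include any times with $p_t(r)=0$ in the first interval.
> 2. For each interval, choose $N$ such that $\|\delta_Nr\|_t\le2^{k+1}$ throughout it. Use the minimizer at its last time, or Prop. 2 if the interval is infinite.
> 3. Apply (8)–(9) with this period on that interval. If $r=0$, use $N=1$.

## IV. Plants That Exploit Non-Periodicity

We now construct the plants used in the lower bounds. Write $\xi^{[t]}=(\xi(t),\xi(t-1),\dots)\in\ell_2$ for the history of $\xi$ at time $t$. Since

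$$\|\xi^{[s]}-\xi^{[s-N]}\|=\|\delta_N\xi\|_s,$$

the defect $p_s(\xi)$ is the distance from the current history to the nearest earlier one. A large defect thus leaves room for the plant to do something it has never done before.

Given a signal $\xi^\circ$ and a time $s\ge0$, define the *detector*

$$D(\xi)(t)=\max\big\{0,\ \rho-\|\xi^{[t]}-\xi^{\circ[s]}\|\big\},\qquad\rho=p_s(\xi^\circ)/2. \tag{11}$$

**Proposition 3.** *The detector is time-invariant, $D(0)=0$, and $D(\xi)$ is nonzero at no more than one time. If $\xi=\xi^\circ$ up to time $s$, then $D(\xi)(s)=\rho$. Moreover,*

$$\sum_{t\le T}|D(\xi)(t)-D(\xi')(t)|\le\|\xi-\xi'\|_T. \tag{12}$$

*Proof.* By (2), $\|\xi^{\circ[s]}\|\ge2\rho$, so $D$ vanishes on the zero history. Time invariance and the value at $s$ follow from (11).

Let $t<t'$ and $j=t'-t$. Put $\theta=\|\xi^{[t]}-\xi^{\circ[s]}\|$ and $\theta'=\|\xi'^{[t']}-\xi^{\circ[s]}\|$. Deleting the first $j$ entries gives $\|\xi'^{[t]}-\xi^{\circ[s-j]}\|\le\theta'$. Therefore

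$$2\rho\le\|\xi^{\circ[s]}-\xi^{\circ[s-j]}\|\le\theta+\|\xi-\xi'\|_t+\theta',$$

that is, $(\rho-\theta)+(\rho-\theta')\le\|\xi-\xi'\|_t$.

With $\xi'=\xi$, this excludes two nonzero values. It also proves (12) when $D(\xi)$ and $D(\xi')$ are nonzero at different times in $[0,T]$. In all other cases, the sum in (12) has at most one nonzero term, and the triangle inequality bounds that term. ∎

On a finite horizon, unlimited memory is unnecessary.

**Proposition 4.** *For $\Delta\in\mathcal M_\gamma$ and $T\ge1$, there is $\tilde\Delta\in\mathcal M_{\sqrt2\gamma}$ with memory $2T$ that agrees with $\Delta$ up to time $T$ for every input. If $\Delta$ is bounded by $b$, so is $\tilde\Delta$.*

*Proof.* Let $\xi_{\ge\tau}$ denote $\xi$ with its values before $\tau$ set to zero, and define

$$\tilde\Delta(\xi)(t)=\frac1T\sum_{\tau=t-2T+1}^{t-T}\Delta(\xi_{\ge\tau})(t).$$

Time invariance, memory, and boundedness follow directly. For $t\le T$, every $\tau$ in the sum is nonpositive, so $\tilde\Delta(\xi)(t)=\Delta(\xi)(t)$. By Jensen's inequality and (4), for every $n$,

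$$\|\tilde\Delta(\xi)-\tilde\Delta(\xi')\|_n^2\le\frac{\gamma^2}{T}\sum_{\tau\in\mathbb Z}\ \sum_{i=\tau}^{\min(\tau+2T-2,\,n-1)}|\xi(i)-\xi'(i)|^2\le2\gamma^2\|\xi-\xi'\|_{n-1}^2.\qquad∎$$

A detector produces a single pulse, which may be large. The next result produces infinitely many errors with one bounded plant, and keeps their energy proportional to the squared defect.

**Proposition 5.** *Fix a reference, a controller, a strictly causal operator $\Lambda$, numbers $\gamma,b>0$, and an infinite set $\mathcal T\subset\mathbb Z_{\ge0}$. There is $\Delta\in\mathcal M_\gamma$, bounded by $b$, such that the closed loop with mismatch $\Lambda+\Delta$ satisfies one of the following:*

*(i) $\sup_Tp_T(\xi)<\infty$.*

*(ii) For infinitely many $s\in\mathcal T$, we have $|e(t)|\ge b$ for all $s<t\le s+J$, where $J=\lfloor(\gamma p_s(\xi)/(12b))^2\rfloor\ge1$.*

*Along this closed loop, $\Delta(\xi)(t)=0$ for $t\le\min\mathcal T$.*

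*Proof.* See the appendix. ∎

## V. Optimality Analysis

### A. Finite horizon

Our first main result identifies (10) as the minimax error, up to a constant.

**Theorem 1.** *Consider the setting of Sec. II with $0<\gamma\le\gamma_0$. For every reference $r$ and every $T\ge1$,*

$$\tfrac12V_T(r)\le E_T(r)\le2\kappa V_T(r),$$

*and Alg. 1 achieves the upper bound. The lower bound holds for all $\gamma>0$. With $1/2$ replaced by $1/\sqrt8$, it also holds when $\Delta$ is restricted to have memory $2T$.*

*Proof.* Under Alg. 1, the deviations from the plan obey (3), (8), and (9) with zero reference. By Prop. 1, both $\|z-z^\circ\|_T$ and $\|\delta_N(\xi-\xi^\circ)\|_T$ are at most $\kappa\|\delta_Nd\|_T$. By (6),

$$\|\delta_Nd\|_T\le\gamma\|\delta_N\xi^\circ\|_{T-1}+\tfrac14\|\delta_Nd\|_T.$$

Hence

$$\|e\|_T\le\|z^\circ-r\|_T+\tfrac43\kappa\gamma\|\delta_N\xi^\circ\|_{T-1}\le2\kappa V_T(r),$$

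where the last step uses Cauchy–Schwarz and $\kappa\ge1$.

For the lower bound, run any controller with $\Delta=0$, and call the resulting signals $\xi^\circ,z^\circ$. Let $D$ be the detector for $\xi^\circ$ at $s=T-1$. By Prop. 3, the operators $\Delta_\pm=\pm\gamma h\,\sigma D$ belong to $\mathcal M_\gamma$.

Since $D(\xi^\circ)$ vanishes before $T-1$, both closed loops coincide with the nominal one through time $T-1$. At time $T$, they give $z(T)=z^\circ(T)\pm\gamma\rho Hh$. The average of their two squared errors is therefore

$$\|z^\circ-r\|_T^2+\tfrac14\gamma^2p_{T-1}(\xi^\circ)^2\ \ge\ \tfrac14V_T(r)^2. \tag{13}$$

For the last claim, apply Prop. 4 to $\Delta_\pm/\sqrt2$. This replaces $1/4$ by $1/8$ in (13). ∎

**Remark 1.** For simple models the gap is small. Consider the additive case, and suppose that $\zeta M(\zeta)$ has a stable causal inverse with gain $\vartheta/\gamma$, where $\vartheta<1$. The repetitive law $u=u^\circ-M^{-1}\sigma^NHd$ is causal and gives $e=z^\circ-r+H\delta_Nd$. By (6), $\|\delta_Nd\|_T\le\gamma\|\delta_Nu^\circ\|_{T-1}/(1-\vartheta)$. If the plan and period minimize the left side of (13), Cauchy–Schwarz gives

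$$\|e\|_T\le\sqrt{1+4/(1-\vartheta)^2}\;E_T(r).$$

This factor tends to $\sqrt5$ as $\gamma\to0$.

### B. Growth of the error on a fixed plant

The hard plant in Thm. 1 depends on $T$. One might hope that a learning controller eventually does much better on each fixed plant. The next theorem rules this out.

**Theorem 2.** *Consider the setting of Sec. II with $0<\gamma\le\gamma_0$.*

*(a) For all $r$, $T$, and $\Delta\in\mathcal M_\gamma$, the law (8)–(9) with fixed period $N$ gives $\|e\|_T\le\frac43\kappa\|\delta_Nr\|_T$, and Alg. 2 gives*

$$\|e\|_T\le16\kappa\,p_T(r).$$

*Now let $r$ be bounded with $p_T(r)\to\infty$, and fix any controller.*

*(b) There is a bounded $\Delta\in\mathcal M_\gamma$ such that $\|e\|_T\ge\gamma\,p_T(r)/(76\mu)$ for infinitely many $T$.*

*(c) For every sequence $\varepsilon_T\to0$, there is $\Delta\in\mathcal M_\gamma$ with fading memory such that $\|e\|_T\ge\varepsilon_Tp_T(r)$ for infinitely many $T$.*

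*In (b) and (c), the times $T$ can be taken from $\bigcup_{s\in\mathcal T}[s,2s+1]$ for any prescribed infinite set $\mathcal T$.*

*Proof.* (a) Let $T_1<\dots<T_{m-1}$ be the ends of the intervals that finish before $T$, and let $T_m=T$. Put $S_0=0$ and $S_j=\sum_{i\le j}\|\delta_{N_i}w\|_{T_i}$. By (6) and Prop. 1, $\|\delta_{N_j}d\|_{T_j}\le S_j/4$. Hence

$$S_j\le\tfrac43\big(S_{j-1}+\|\delta_{N_j}r\|_{T_j}\big),\qquad\|e\|_T\le\kappa S_m.$$

The case $m=1$ is the fixed-period bound. It also covers $p_T(r)=0$, since then $r=0$ up to time $T$. Otherwise, Alg. 2 ensures $\|\delta_{N_j}r\|_{T_j}\le4\cdot2^{j-m}p_T(r)$, and so

$$S_m\le\tfrac{16}3p_T(r)\sum_{i\ge0}(2/3)^i=16\,p_T(r).$$

(b) Let $\bar r=\sup_t|r(t)|$, and apply Prop. 5 with $\Lambda=0$ and $b=\gamma\bar r/(24\mu)$. Write $p=p_s(r)$. By (2) and (7),

$$p\le\mu\,p_s(\xi)+2\|e\|_s.$$

Whenever $\|e\|_s\ge p/4$, the time $T=s$ has the required property. In case (i), this happens for all large $s$.

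In case (ii), it remains to treat the times $s$ given there for which $p\ge\bar r$ and $\|e\|_s<p/4$. For these, $p_s(\xi)\ge p/(2\mu)$, so $J\ge J':=\lfloor p^2/\bar r^2\rfloor$. Take $T=s+J'$, which is at most $2s+1$ by (2). Then

$$\|e\|_T^2\ge b^2J'\ge\frac{b^2p^2}{2\bar r^2},\qquad p_T(r)^2\le p^2+4\bar r^2J'\le5p^2.$$

The claim follows from $24\sqrt{10}<76$.

(c) We choose finite-memory operators $\Delta_k\in\mathcal M_{2^{-k}\gamma}$ and times $t_k$ inductively, starting with $t_0=0$. Put $\gamma_k=2^{-k-1}\gamma$. Repeat the argument of (b) with gain $\gamma_k$, with $\Lambda=\sum_{j<k}\Delta_j$, and with $\mathcal T$ restricted to times after $t_{k-1}$. Inequality (7) still applies because the total gain is at most $\gamma$.

This gives infinitely many $T$ with $\|e\|_T\ge\gamma_kp_T(r)/(76\mu)$. Let $t_k$ be one of them with $\varepsilon_{t_k}\le\gamma_k/(76\mu)$. Obtain $\Delta_k$ by applying Prop. 4, with horizon $t_k$, to the new operator.

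Each $\Delta_k$ is bounded by $\gamma_k\bar r/(24\mu)$. Thus $\Delta=\sum_k\Delta_k$ converges uniformly, belongs to $\mathcal M_\gamma$, and has fading memory. The terms after the $k$th vanish along the closed loop up to $t_k$, so the error bound at each $t_k$ is preserved. ∎

For an $N$-periodic reference, part (a) bounds the total squared error by $2\kappa^2\sum_{t<N}|r(t)|^2$. In our setting, the conclusion of [1, Thm. 1] therefore holds without assuming convergence to a periodic orbit, and with a mismatch margin independent of $N$.

### C. Which references can be tracked perfectly

Call a property of $e$ *achievable* if one controller ensures it for every $\Delta\in\mathcal M_\gamma$. No uniformity in $\Delta$ is required.

**Theorem 3.** *Consider the setting of Sec. II with $0<\gamma\le\gamma_0$.*

*(a) $e\in\ell_2$ is achievable if and only if $\delta_Nr\in\ell_2$ for some $N$.*

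*(b) $e(t)\to0$ is achievable if and only if there are $N$ and $\tilde r$ with $\delta_N\tilde r\in\ell_2$ and $r(t)-\tilde r(t)\to0$.*

*(c) For bounded $r$, $\|e\|_T^2/T\to0$ is achievable if and only if $p_T(r)^2/T\to0$.*

*Whenever the property is achievable, Π-MPC achieves it: with period $N$ in (a), with period $N$ and reference $\tilde r$ in (b), and with Alg. 2 in (c).*

*Proof.* Sufficiency follows from Thm. 2(a).

For necessity in (a) and (b), apply Prop. 5 with $\Lambda=0$ and any $b>0$. Since $e(t)\to0$, case (ii) is impossible. By (i), (7), and Prop. 2, we have $\delta_Nz\in\ell_2$ for some $N$. Taking $\tilde r=z$ proves (b), and the identity $\delta_Nr=\delta_Nz-\delta_Ne$ proves (a).

For (c), suppose that $p_s(r)^2\ge\varepsilon(s+1)$ on an infinite set $\mathcal T$, for some $\varepsilon>0$. Then $p_T(r)^2\ge\varepsilon T/2$ whenever $s\in\mathcal T$ and $T\in[s,2s+1]$. By Thm. 2(b), some plant has $\limsup_T\|e\|_T^2/T>0$. ∎

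## VI. Examples

### A. Periodic motion with incommensurate sampling

Let $r(t)=g(\alpha t)$ for $t\ge0$, where $g$ is nonconstant, Lipschitz, and $1$-periodic. The figure-eight of [1] is an example. If $\alpha$ is rational, the total squared error of Π-MPC is finite. Irrational $\alpha$ behaves differently.

**Proposition 6.** *In the setting of Thm. 2, let $\alpha$ be irrational. Then $e(t)\to0$ is not achievable. Alg. 2 gives $\|e\|_T^2=O(T^{1/3})$ uniformly over $\mathcal M_\gamma$, while for every controller there is $\Delta\in\mathcal M_\gamma$ with*

$$\limsup_{T\to\infty}\ \|e\|_T^2/T^{1/3}>0.$$

*The exponent $1/3$ cannot be lowered even if $\Delta$ is known to have fading memory.*

*Proof.* The condition in Thm. 3(b) implies $\delta_Nr(t)\to0$. Every tail of $(\alpha t)$ is dense modulo one, so $g$ would have the irrational period $N\alpha$ and would be constant. This proves the first claim.

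Let $\langle\cdot\rangle$ denote the distance to the nearest integer. By Dirichlet's theorem, some $1\le N\le T^{1/3}$ has $\langle N\alpha\rangle\le T^{-1/3}$. Hence

$$p_T(r)^2\le N\bar r^2+T\operatorname{Lip}(g)^2\langle N\alpha\rangle^2=O(T^{1/3}),$$

and Thm. 2(a) gives the upper bound.

For the lower bound, choose $m\ne0$ with Fourier coefficient $\hat g_m\ne0$, and put $\omega=e^{-2\pi im\alpha}$. By equidistribution,

$$\frac1T\sum_{t\le T}\omega^tr(t)\to\hat g_m,\qquad\frac1T\|r\|_T^2\to\int_0^1|g|^2>0.$$

Let $q$ be a large continued-fraction denominator of $m\alpha$, so that $\langle Nm\alpha\rangle\ge1/(2q)$ for $1\le N<q$ [15]. Set $s=q^3$. Below, $c>0$ is independent of $q$ and $N$.

If $N\ge q$, then $\|\delta_Nr\|_s^2\ge\|r\|_{q-1}^2\ge cq$. If $N<q$, then $|1-\omega^N|\ge2/q$, and

$$\sqrt{s+1}\,\|\delta_Nr\|_s\ge\Big|\sum_{t\le s}\omega^t\delta_Nr(t)\Big|\ge|1-\omega^N|\,\Big|\sum_{t\le s}\omega^tr(t)\Big|-N\bar r\ge|\hat g_m|q^2-q\bar r.$$

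Together, these bounds give $p_s(r)^2\ge cq=cs^{1/3}$, after decreasing $c$. Apply Thm. 2(b) with $\mathcal T$ the set of these times $s$. For the last claim, apply Thm. 2(c) with the same $\mathcal T$ and $\varepsilon_T=1/\log(T+2)$. ∎

On this class of plants, fractional delays and learned models therefore cannot improve the exponent obtained with integer periods.

### B. A slowly varying setpoint

Let $r(t)=\sin(t^a)$ with $0<a<1$. Its increments tend to zero for every such $a$, yet $e(t)\to0$ is achievable exactly when $a<1/2$.

Indeed, $\delta_1r(t)=O(t^{a-1})$ is square summable for $a<1/2$. Conversely, suppose that $\tilde r-r\to0$, and fix $N$. For large $k$, the sequence $(\tilde r(nN))_n$ changes by at least $1$ between the $k$th and $(k+1)$st extrema of $\sin(t^a)$. This takes $O(k^{1/a-1})$ steps. By Cauchy–Schwarz, it contributes at least a constant times $k^{1-1/a}$ to $\|\delta_N\tilde r\|_{\ell_2}^2$. These contributions are not summable for $a\ge1/2$, so Thm. 3(b) applies.

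## VII. Conclusion

For small time-invariant mismatch of unrestricted complexity, in the setting of Sec. II, we have shown that

- a tracking cost with a non-periodicity penalty gives the minimax error up to a constant,
- Π-MPC with a suitable period and plan attains that error up to a constant, for every reference, and
- every reference that can be tracked perfectly can be tracked perfectly by Π-MPC.

The upper bounds do not cover noise, active constraints, or $\gamma>\gamma_0$, and the lower bounds do not cover randomized controllers. Necessity in Thm. 3(b) and (c) uses plants whose memory need not fade. It does not exclude asymptotic learning on smaller classes, although Thm. 2(c) limits the rate of such learning under fading memory.

## Appendix

*Proof of Prop. 1.* Throughout, $c$ denotes constants that depend only on the model and $K$.

**Step 1: the targets.** Put $w_k(t)=w(t+k-N)$ for $0\le k<N$, and read the index $k$ modulo $N$. The discrete Fourier transform in $k$ decouples (8) and preserves the norm. At an $N$th root of unity $\zeta$, the minimum-norm solution is obtained by multiplying the data by

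$$\Gamma(\zeta)=R(\zeta)^*\big(R(\zeta)R(\zeta)^*\big)^{-1}\begin{bmatrix}-\bar B&0\\-H&I\end{bmatrix}.$$

By (5), $\Gamma$ is smooth on the unit circle. Thus $\Gamma(\zeta)=\sum_{l\in\mathbb Z}\Gamma_l\zeta^l$ with $\sum_l(1+|l|)|\Gamma_l|<\infty$, and $(\bar x_k,\bar u_k)=\sum_l\Gamma_lw_{k+l}$. In particular,

$$(\bar x_0,\bar u_0)=F_Nw,\qquad F_N=\sum_l\Gamma_l\,\sigma^{N-(l\bmod N)}.$$

The filter $F_N$ is causal and has gain at most $c$.

**Step 2: a fixed period.** The difference $w_k(t+1)-w_{k+1}(t)$ equals $\delta_Nw(t)$ if $k\equiv-1$, and is zero otherwise. Hence $|\bar x_0(t+1)-\bar x_1(t)|\le c|\delta_Nw(t)|$. For $\eta=x-\bar x_0$, we have $\eta(0)=0$ and

$$\begin{aligned}\eta(t+1)&=(A+BK)\eta(t)+\bar B\delta_Nd(t)+\bar x_1(t)-\bar x_0(t+1),\\ e&=HC\eta+H\delta_Nd-\delta_Nr.\end{aligned}$$

Since $A+BK$ is Schur, $\|e\|_T\le c\|\delta_Nw\|_T$.

Moreover, $u=Kx+\nu_N$ with $\nu_N=[-K\ \ I]F_Nw$. The map $w\mapsto\xi$ is therefore causal, linear, and time-invariant, with gain at most $c$. It commutes with $\delta_N$, so $\|\delta_N\xi\|_T\le c\|\delta_Nw\|_T$.

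**Step 3: two periods.** Fix $l$. Its delays in $F_N$ and $F_{N'}$ are $aN-l\ge1$ and $a'N'-l\ge1$, where $a=\lfloor l/N\rfloor+1$ and $a'=\lfloor l/N'\rfloor+1$. Note that $|a|,|a'|\le|l|+1$.

Compare both with a third delay $n$. If $l\ge0$, take $n=aN+a'N'-l$, which exceeds them by $a'N'$ and $aN$. If $l<0$, take $n=-l$, which exceeds them by $|a|N$ and $|a'|N'$. Telescoping gives $\|\sigma^jw-\sigma^{j+iN}w\|_T\le i\|\delta_Nw\|_T$ for $i,j\ge0$, and likewise for $N'$. Summing over $l$ yields

$$\|\nu_N-\nu_{N'}\|_T\le c\big(\|\delta_Nw\|_T+\|\delta_{N'}w\|_T\big). \tag{14}$$

**Step 4: switching.** The switched law is $u=Kx+\nu$, where, on $[0,T_m]$,

$$\nu-\nu_{N_m}=\sum_{j<m}\mathbf 1_{\{t\le T_j\}}\big(\nu_{N_j}-\nu_{N_{j+1}}\big).$$

By (14), $\|\nu-\nu_{N_m}\|_{T_m}\le c\sum_{j\le m}\|\delta_{N_j}w\|_{T_j}$. The switched trajectory differs from the period-$N_m$ trajectory driven by the same $w$ by a fixed stable filter of $\nu-\nu_{N_m}$. The claim follows from Step 2, since $\delta_{N_m}$ has gain at most $2$. ∎

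Simply adding infinitely many detectors would add their gains. To prove Prop. 5, we instead send the input to different detectors according to its accumulated energy. The following bound makes this possible.

**Proposition 7.** *Let $\chi_j:[0,\infty)\to[0,1]$ be $C^1$ functions with disjoint compact supports in $(0,\infty)$ and $|\chi_j'(q)|\le1/(4q)$. The causal time-invariant operators $G_j(\xi)(t)=\chi_j(\|\xi\|_t^2)\,\xi(t)$ satisfy*

$$\sum_j\|G_j(\xi)-G_j(\xi')\|_T^2\le4\|\xi-\xi'\|_T^2.$$

*Proof.* It suffices to treat finitely many $j$. Put $\chi=(\chi_j)_j$ and $Q_t=\|\xi\|_t^2$. Since the supports are disjoint, $|\chi|\le1$ and $|\chi'(q)|\le1/(4q)$. The derivative of $(G_j)_j$ at $\xi$ in a direction $v$ is, at time $t$,

$$\chi(Q_t)\otimes v(t)+2\Big(\sum_{\tau\le t}\xi(\tau)^\top v(\tau)\Big)\chi'(Q_t)\otimes\xi(t).$$

The first term has norm at most $\|v\|_T$. For the second, we use the weighted Hardy inequality [16, Thm. 332]: for $\lambda_t>0$ and $\beta_t\ge0$,

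$$\sum_t\lambda_t\left(\frac{\sum_{\tau\le t}\lambda_\tau\beta_\tau}{\sum_{\tau\le t}\lambda_\tau}\right)^2\le4\sum_t\lambda_t\beta_t^2.$$

Take $\lambda_t=|\xi(t)|^2$ and $\beta_t=|v(t)|/|\xi(t)|$, omitting times with $\xi(t)=0$. The squared norm of the second term is at most one quarter of the left side, hence at most $\|v\|_T^2$. The derivative thus has norm at most $2$. Integrating along the segment from $\xi$ to $\xi'$ proves the claim. ∎

*Proof of Prop. 5.* Starting from $\Delta^{(0)}=0$, we construct

$$\Delta^{(k)}(\xi)=h\operatorname{sat}_b\Big(\sum_{j\le k}\rho_j^{-1}\,a_j*D_j(G_j(\xi))\Big). \tag{15}$$

Here $\operatorname{sat}_b$ clips to $[-b,b]$, $*$ is convolution, and $D_j$ is a detector with parameters $s_j,\rho_j$. The sequence $a_j$ takes values $\pm b$ on $\{1,\dots,J_j\}$ and is zero elsewhere. We maintain that, in the closed loop with $\Lambda+\Delta^{(k)}$, each detector $j\le k$ is nonzero exactly at $s_j$. Set $s_0=J_0=0$.

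**Stage $k$.** Let $\xi$ be the closed-loop signal for $\Lambda+\Delta^{(k-1)}$. If $p_T(\xi)$ is bounded, we stop with $\Delta=\Delta^{(k-1)}$, and (i) holds.

Otherwise, choose $q_k\ge k$ so large that a $C^1$ function with slope at most $1/(4q)$ can rise from $0$ to $1$ before $q_k$, starting to the right of $0$ and of all earlier supports. This is possible because $\int^\infty dq/q$ diverges. Choose $s_k\in\mathcal T$ with $s_k>s_{k-1}+J_{k-1}$, so large that

$$p:=p_{s_k}(\xi)\ge4\sqrt{q_k},\qquad J_k:=\big\lfloor(\gamma p/(12b))^2\big\rfloor\ge\max\{1,9J_{k-1}\}.$$

Let $\chi_k$ rise as described, equal $1$ on $[q_k,\|\xi\|_{s_k}^2]$, and then return to $0$ within the slope bound.

Up to time $s_k$, the signals $G_k(\xi)$ and $\xi$ differ only when $\|\xi\|_t^2<q_k$. Hence $\|G_k(\xi)-\xi\|_{s_k}\le\sqrt{q_k}$, and (2) gives $p_{s_k}(G_k(\xi))\ge p/2$. Let $D_k$ be the detector for $G_k(\xi)$ at $s_k$. Then $\rho_k\ge p/4$, so

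$$b\sqrt{J_k}/\rho_k\le\gamma/3. \tag{16}$$

By Prop. 3, adding the $k$th term leaves the loop unchanged through time $s_k$, when $D_k$ takes the value $\rho_k$. None of the first $k$ detectors can be nonzero again, and the outputs of the earlier terms have ended. Thus $\Delta^{(k)}$ outputs $a_k(i)h$ at time $s_k+i$, for $1\le i\le J_k$.

By strict causality, $e(s_k+i)-a_k(i)Hh$ is determined by $a_k(1),\dots,a_k(i-1)$. Give $a_k(i)$ the sign of the first component of this vector, choosing either sign if it is zero. Then $|e(s_k+i)|\ge b$.

**The limit.** If the construction never stops, let $\Delta$ be (15) with the sum over all $j$. For given $\xi$ and $t$, only finitely many terms are nonzero, because the supports of the $\chi_j$ tend to infinity and $D_j(0)=0$. The resulting closed loop agrees with that of stage $k$ through time $s_{k+1}$, so (ii) holds. Whether or not the construction stops, $\Delta(\xi)$ vanishes along the closed loop up to $\min\mathcal T$.

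**The gain.** The operator $\Delta$ is time-invariant, bounded by $b$, and zero at zero. For arbitrary $\xi,\xi'$, let $f_j$ be $D_j(G_j(\xi))-D_j(G_j(\xi'))$ restricted to $[0,T-1]$. By (12) and Prop. 7,

$$\sum_j\|f_j\|_{\ell_1}^2\le4\|\xi-\xi'\|_{T-1}^2.$$

The inner product of any shift of $a_j$ with any shift of $a_l$ has modulus at most $b^2\min(J_j,J_l)\le3^{-|j-l|}b^2\sqrt{J_jJ_l}$. Clipping is nonexpansive, so expanding the square and using (16) gives

$$\|\Delta(\xi)-\Delta(\xi')\|_T^2\le\frac{\gamma^2}9\sum_{j,l}3^{-|j-l|}\|f_j\|_{\ell_1}\|f_l\|_{\ell_1}\le\frac{2\gamma^2}9\sum_j\|f_j\|_{\ell_1}^2\le\gamma^2\|\xi-\xi'\|_{T-1}^2.$$

The middle step uses $\sum_l3^{-|j-l|}\le2$. Hence $\Delta\in\mathcal M_\gamma$. ∎
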